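# Binary FIR Identification with Gaussian Noise and I.I.D. Inputs under Arbitrary Input-Blind Tampering

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the bits of a binary sensor are flipped independently with probabilities $p$ and $q$, identification requires $p+q\ne1$. This paper determines what replaces that condition when the attacker may rewrite the whole bit stream in any way, but does not see the input. The plant is an FIR system of known exact order, with Gaussian noise of known variance. It runs in open loop, with bounded i.i.d. inputs whose known law has infinite support. Its parameter lies in a known compact set, with the sign fixed if the sensor threshold is zero.

We prove that such an attacker can hide the plant but cannot impersonate another one: either the received data are independent of the input, or their joint law with the input determines the parameter. This follows from a hypercontractive inequality whose constant depends on neither the attack nor the horizon. Two batch estimators are given, and neither needs inserted bits. The first has squared error $O(\log\log n/n)$ almost surely under every unknown stationary ergodic attack that leaves some dependence on the input, including bursty flips with $p+q=1$. The second handles unknown finite-state attacks. Its squared error is $O(\log n/n)$ almost surely under independent flips with $p+q\neq1$ combined with independent unmarked deletions of any probability below one.

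**Key words:** Binary-valued observations, tampering attack, identifiability, channels with memory, deletions.

## 1 Introduction

Many cyber-physical systems are monitored by threshold sensors that report one bit per sample over an untrusted network. Identification from such bits is well developed when the network is honest [2]. Tampering creates two different dangers. The estimation center may learn nothing, or it may receive data that look informative and fit the wrong plant.

Independent bit flips were studied in [3], and random replay in [4]. Guo, Pei, Xue, Zhao and Zhang [1] give recursive algorithms for independent flips. They observe that $p+q\neq1$ is necessary for identifiability, and they estimate unknown flip probabilities from inserted test bits. Later work treats privacy [5] and sensor networks [6]. In econometrics, constant misclassification probabilities are known to be identifiable from the nonlinearity of the noise distribution function [7]. Private random inputs are also the basis of dynamic watermarking [8], which detects attacks on a known plant.

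An attacker who controls the network need not follow a model chosen by the defender. It can flip in bursts, delay, reorder, encrypt, delete or insert bits. This raises a question about the identifiability analysis of [1]:

*Among all operations on the bit stream, which ones destroy identifiability?*

To our knowledge, this question has not been studied. Under Assumptions A1–A3 below (exact order, Gaussian noise, and bounded i.i.d. inputs of infinite support), and for attackers who do not see the input, the contributions are as follows.

- **A complete identifiability criterion.** The parameter is identifiable if and only if the received record $S$ is not independent of the input $u$. Quantitatively, any explanation of the data by a parameter $\beta$ is at relative entropy at least $c\|\theta-\beta\|^2I(u;S)$ from the truth. The attack may be noncausal and nonstationary, and may have infinite memory.
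- **Estimation without an attack model.** A single estimator has squared error $O(\log\log n/n)$ almost surely for every stationary ergodic attack that meets this criterion. No mixing rate or bound on the fraction of altered bits is needed.
- **Estimation without synchronization.** For every known attack and every unknown finite-state attack, a second estimator has squared error $O(\log n/i_n)$ when the realized information $i_n$ between input and record is positive. Thus $i_n$ plays the role of the smallest eigenvalue in the bounds of [1] and of Lai and Wei [10]. For independent deletions and flips with $p+q\ne1$, it grows linearly.

The assumptions on the input and noise are stronger than those of [1], and the estimators are not recursive. The gain is in the class of attacks.

Several ideas are borrowed. The alternative between hiding and preserving resembles non-malleability in cryptography [9]. Conditioning the input on the response is inverse regression [11], and projecting out an unknown mixture is functional differencing [12]. The penalized estimator follows [13]. The passage from entropy to a product inequality uses the duality in [14], and Lemma 8 uses the classical differentiation argument of Liouville and Ostrowski (see [15]). The deletion argument combines block markers [16] with correlations of block sums [17]. A positive information rate for uniform bits sent through a plain deletion channel is proved in [18].

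Section 2 gives the model and the identifiability results. Sections 3 and 4 present the two estimators, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

**Notation.** $D(\cdot\|\cdot)$ is relative entropy and $I(\cdot\,;\cdot)$ is mutual information, both in nats. $\Phi$ and $f$ are the standard normal distribution function and density. $K$ denotes a positive constant that may change from line to line.

## 2 Model Formulation and Identifiability

### 2.1 Model Description Under Tampering with Memory

For $k\in\mathbb Z$, consider

$$
y_{k+1}=\varphi_k^T\theta+w_{k+1},\qquad \varphi_k=(u_k,\dots,u_{k-d+1})^T,\qquad x_k=I_{[y_{k+1}\le C]},
\tag{1}
$$

where the threshold $C$ is known. The bit $x_k$ is written $s^0_{k+1}$ in [1].

**Assumption A1.** $\theta$ belongs to a known compact set $\Theta\subset\mathbb R^d$. Every $\beta\in\Theta$ satisfies $\beta_1\beta_d\ne0$. If $C=0$, it also satisfies $\beta_1>0$.

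**Assumption A2.** The $w_k$ are i.i.d. $N(0,1)$ and independent of the input.

**Assumption A3.** The $u_k$ are i.i.d. with a known law $\nu$, whose support is an infinite subset of $[-M,M]$.

Put $\ell_k=C-\varphi_k^T\theta$. Given $u$, the bits are independent, with $P_\theta(x_k=1\mid u)=\Phi(\ell_k)$. By compactness, these probabilities lie in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$, uniformly over $\Theta$. We also write $\nu$ for the product law of any collection of inputs.

**Definition 1.** An *input-blind attack* is a Markov kernel $W$ from $\{0,1\}^{\mathbb Z}$ to a standard Borel space. The center receives a record $S\sim W(\cdot\mid x)$, which is conditionally independent of $u$ given $x$. The law of $(u,S)$ is denoted by $P_{\theta,W}$.

All attacks below are input-blind. The attacker may know $\theta$, $\nu$ and the estimator, and may read all past and future bits. The protected input link of [1, Remark 1] is therefore required to be confidential as well.

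### 2.2 Identifiability Analysis

**Theorem 1 (Identifiability).** Under A1–A3, there is $c>0$, depending only on $(\Theta,C,\nu)$, such that

$$
D\big(P_{\theta,W}\,\|\,P_{\beta,\tilde W}\big)\ \ge\ c\,\|\theta-\beta\|^2\,I_{\theta,W}(u;S)
\tag{2}
$$

for all distinct $\theta,\beta\in\Theta$ and all attacks $W,\tilde W$ with the same record space. Consequently, exactly one of the following holds under $P_{\theta,W}$.

1. $S$ is independent of $u$, and every $\beta\in\Theta$ produces the same law under some attack.
2. $S$ is not independent of $u$, and no $\beta\in\Theta\setminus\{\theta\}$ produces the same law under any attack.

The theorem follows from a strengthening of the Cauchy–Schwarz inequality.

**Theorem 2 (Hypercontractive Inequality).** Under A1–A3, there is $c>0$, depending only on $(\Theta,C,\nu)$, with the following property. For $\theta,\beta\in\Theta$, set

$$
\kappa=c\|\theta-\beta\|^2,\qquad \alpha=(1+\kappa)/2 .
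$$

Then $\kappa\le1/4$. Moreover, for all bounded measurable $a,\tilde a:\{0,1\}^{\mathbb Z}\to[0,\infty)$, the functions $g(u)=\mathbb E_\theta[a(x)\mid u]$ and $\tilde g(u)=\mathbb E_\beta[\tilde a(x)\mid u]$ satisfy

$$
\int(g\tilde g)^\alpha\,d\nu\ \le\ \Big(\int g\,d\nu\int\tilde g\,d\nu\Big)^{\alpha}.
\tag{3}
$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* Assume the left side of (2) is finite, and take a finite partition of the record space. A cell $B$ with positive probability under $P_{\theta,W}$ then has positive probability under both laws.

Let $\mu=g\nu$ and $\tilde\mu=\tilde g\nu$ be the two conditional laws of $u$ given $S\in B$. Their densities have the form in Theorem 2, with $a$ and $\tilde a$ proportional to $W(B\mid\cdot)$ and $\tilde W(B\mid\cdot)$. By (3) and Jensen's inequality,

$$
0\ge\log\mathbb E_\mu[g^{\alpha-1}\tilde g^{\alpha}]\ge\kappa D(\mu\|\nu)-\alpha D(\mu\|\tilde\mu).
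$$

Hence $D(\mu\|\tilde\mu)\ge\kappa D(\mu\|\nu)$. Average this inequality over the cells. By the chain rule and data processing, the left side averages to at most the left side of (2). The right side averages to $\kappa$ times the mutual information between $u$ and the cell containing $S$. Taking the supremum over partitions proves (2), and with it case 2.

In case 1, use the attack that ignores $x$ and samples the marginal law of $S$. ∎

Both Theorem 2 and the first estimator rest on a finite-dimensional fact. Define the *window* $v=(u_i)_{|i|\le d-1}$, the *ring* $\rho=(u_i)_{d\le|i|\le2d-2}$, and

$$
T=\{-d+1,\dots,2d-2\},\qquad T_0=\{0,\dots,d-1\},\qquad m=3d-2 .
$$

The regressor $\varphi_k$ meets the window exactly when $k\in T$, and it then involves only $v$ and $\rho$. It contains $u_0$ exactly when $k\in T_0$, and it then lies inside the window.

For fixed $\rho$, let $V(\theta,\rho)$ be the space of functions of $v$ of the form

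$$
h=\sum_{A\subseteq T}c_A\Phi_A,\qquad \Phi_A=\prod_{k\in A}\Phi(\ell_k).
$$

Put $|h|_*=\sum_{A\cap T_0\ne\emptyset}|c_A|$. Changing $u_0$ changes $h$ by at most $|h|_*$.

**Lemma 3.** Under A1–A3, the $\Phi_A$ are linearly independent in $L^2(\nu)$, so $|h|_*$ is well defined. There is $c_0>0$ such that

$$
\|h-\tilde h\|_{L^1(\nu)}\ge c_0\|\theta-\beta\|\,|h|_*
\tag{4}
$$

for all $\theta,\beta\in\Theta$, $\rho\in[-M,M]^{2d-2}$, $h\in V(\theta,\rho)$ and $\tilde h\in V(\beta,\rho)$.

*Proof.* See Appendix A. ∎

**Remark 1.** Quantization is essential. An attacker who saw the real output $y$ could send $ty+\sqrt{1-t^2}\,\tilde w$, with $0<t<1$ and fresh standard Gaussian noise $\tilde w$. This is an exact impersonation of the plant $t\theta$.

**Remark 2.** The other assumptions cannot simply be dropped.

- An attacker who sees $u$ can simulate any plant.
- A delay turns $(\theta_1,\dots,\theta_{d-1},0)$ into $(0,\theta_1,\dots,\theta_{d-1})$. If $C=0$, negating every bit turns $\theta$ into $-\theta$.
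- Suppose the noise distribution function $F$ is affine on an interval containing $C$ and all the $\ell_k$. Replacing each bit, with probability $1-t$, by an independent Bernoulli$(F(C))$ bit then impersonates $t\theta$.
- If $d=1$, $C=0$ and $u_k=\pm1$, symmetric flips impersonate any smaller positive gain.

**Remark 3.** Inequality (2) is sharp up to its constant. Let $W$ flip $n\ge d$ consecutive bits independently with probability $p$. Then

$$
D(P_{\theta,W}\|P_{\beta,W})\le K(1-2p)^2n\|\theta-\beta\|^2 .
$$

On the other hand, Pinsker's inequality applied to $\lfloor n/d\rfloor$ disjoint regressors gives $I(u;S)\ge(1-2p)^2n/K$.

**Remark 4.** Estimation from a single trajectory needs some restriction on an unknown attack. Adding a fixed key sequence modulo two preserves dependence. However, an estimator consistent for every key would also be consistent for a uniformly random key, under which the law of the data does not depend on $\theta$. Sections 3 and 4 use two different restrictions.

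## 3 Moment Identification Algorithm

In this section $S=(s_k)_{k\in\mathbb Z}$ is a binary sequence, and the center observes $(u_k,s_k)$ for $1\le k\le n$. The attack is called *stationary ergodic* if the process $(u_k,s_k)$ is stationary and ergodic.

### 3.1 Motivation and Algorithm

The law of the record given the input depends on the unknown attack. In the reverse direction, the attack enters only through finitely many coefficients. Given $x$, $S$ and all inputs outside the window, the density of $v$ with respect to $\nu$ is proportional to

$$
\prod_{k\in T}\Phi(\ell_k)^{x_k}(1-\Phi(\ell_k))^{1-x_k}\ \in\ V(\theta,\rho).
\tag{5}
$$

Any function orthogonal to $V(\theta,\rho)$ therefore has conditional mean zero, under every attack.

Let $\Pi_{\beta,\rho}$ be the orthogonal projection of $L^2(\nu)$ onto $V(\beta,\rho)$. Fix an enumeration $(Z_r,\psi_r)_{r\ge1}$ of all pairs of the following kind:

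- $\psi_r$ is a monomial in the coordinates of $v/M$;
- $Z_r$ is a monomial in finitely many of the variables $s_i$ ($i\in\mathbb Z$) and $u_i/M$ ($i\le-d$ or $d\le i\le2d-2$).

Define

$$
\xi_r(\beta)=Z_r\cdot(\psi_r-\Pi_{\beta,\rho}\psi_r)(v),
$$

and let $\xi_{r,j}(\beta)$ be the same expression with all time indices increased by $j$.

> **Algorithm 1.**
>
> 1. For $r\le n$, compute $H_{n,r}(\beta)=n^{-1}\sum_j\xi_{r,j}(\beta)$. The sum runs over those $j$ for which the shifted window, ring and variables of $Z_r$ are all observed.
> 2. Return a measurable minimizer $\hat\theta_n$ of $\sum_{r\le n}2^{-r}H_{n,r}(\beta)^2$ over $\beta\in\Theta$.

### 3.2 Convergence Properties

**Theorem 4 (Convergence Rate).** Assume A1–A3. For every stationary ergodic attack under which $S$ is not independent of $u$, Algorithm 1 satisfies

$$
\|\hat\theta_n-\theta\|^2=O\!\left(\frac{\log\log n}{n}\right)\quad\text{a.s.}
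$$

*Proof.* Take a compact neighborhood of $\Theta$ that still satisfies A1. By Lemma 3, the Gram matrix of the $\Phi_A$ is invertible there for every $\rho$. Hence $\xi_r(\beta)$ is smooth in $\beta$, and it and its first two derivatives are bounded uniformly in $r$.

*Step 1: the criterion at the true parameter.* By (5), $\xi_{r,j}(\theta)$ has mean zero given $(x,S,u_{\le j-d})$. It involves no input after time $j+2d-2$. So, along each residue class of $j$ modulo $m$, these variables are bounded martingale differences. The maximal Azuma inequality gives, for $i,r\ge1$,

$$
P\Big(\max_{n\le2^i}|nH_{n,r}(\theta)|>K\sqrt{2^i\log(2ir)}\Big)\le2m(2ir)^{-2}.
$$

The right side is summable over $(i,r)$. By the Borel–Cantelli lemma,

$$
\sum_{r\le n}2^{-r}H_{n,r}(\theta)^2=O(\log\log n/n)\quad\text{a.s.}
\tag{6}
$$

*Step 2: the limiting equations.* Let $\mathcal G$ be generated by $S$, $u_{\le-d}$ and $\rho$. Averaging (5) shows that the conditional density $h$ of $v$ given $\mathcal G$ belongs to $V(\theta,\rho)$.

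We claim that $P(|h|_*>0)>0$. Otherwise $h$ does not involve $u_0$, so $u_0$ is independent of $(S,u_{<0})$. By stationarity, every $u_j$ is then independent of $(S,u_{<j})$. By induction, every finite block of inputs is independent of $S$, contrary to the hypothesis.

Now put

$$
H_r(\beta)=\mathbb E\,\xi_r(\beta)=\mathbb E\big[Z_r\langle h-\Pi_{\beta,\rho}h,\psi_r\rangle\big].
$$

The monomials $Z$ span a dense subspace of $L^2(\mathcal G)$, and the monomials $\psi$ span a dense subspace of $L^2(\nu)$. This has two consequences.

- If $H_r(\beta)=0$ for all $r$, then $h\in V(\beta,\rho)$ a.s. By (4) and the claim, $\beta=\theta$.
- If $\tau^T\nabla H_r(\theta)=0$ for all $r$, then $\|h-\Pi_{\theta+t\tau,\rho}h\|_{L^2}=o(t)$ a.s. as $t\to0$. By (4) and the claim, $\tau=0$.

Thus finitely many gradients $\nabla H_r(\theta)$ span $\mathbb R^d$, and the corresponding equations isolate $\theta$ locally. By compactness, there is $r_0$ such that $H=(H_r)_{r\le r_0}$ has an injective derivative at $\theta$ and no other zero in $\Theta$.

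*Step 3: the rate.* Write $\hat H_n=(H_{n,r})_{r\le r_0}$. By the ergodic theorem and equicontinuity, almost surely $\hat H_n\to H$ uniformly on $\Theta$, and $\nabla\hat H_n\to\nabla H$ uniformly near $\theta$.

By (6) and minimality, both $\|\hat H_n(\theta)\|^2$ and $\|\hat H_n(\hat\theta_n)\|^2$ are $O(\log\log n/n)$. Hence $\hat\theta_n\to\theta$. Injectivity of the derivative then gives

$$
\|\hat\theta_n-\theta\|\le K\|\hat H_n(\hat\theta_n)-\hat H_n(\theta)\|
$$

for large $n$, which proves the theorem. ∎

## 4 Reverse-Likelihood Identification Algorithm

Unmarked deletions and insertions destroy the common clock used in Section 3. We now let the attack map $(x_1,\dots,x_n)$ to a finite binary string $S$ of any length. The center knows $S$ and $u_{2-d},\dots,u_n$.

For a candidate pair $(\beta,\tilde W)$, define

$$
i_{\beta,\tilde W}=\log\frac{P_{\beta,\tilde W}(S\mid u)}{P_{\beta,\tilde W}(S)},
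$$

with value $-\infty$ if the denominator vanishes. This is the log-likelihood of the input given the record, relative to $\nu$. Write $i_n=i_{\theta,W}$ for the true pair, so that $\mathbb E\,i_n=I(u;S)$.

> **Algorithm 2.**
>
> 1. Fix a countable list $\mathcal L_n$ of pairs $(\beta,\tilde W)$ with $\beta\in\Theta$, and penalties satisfying $\sum_{\mathcal L_n}e^{-\mathrm{pen}(\beta,\tilde W)}\le1$.
> 2. Maximize $i_{\beta,\tilde W}-2\,\mathrm{pen}(\beta,\tilde W)$ over $\mathcal L_n$, and return the first component $\hat\theta_n$ of a maximizer.

A maximizer exists because $i_{\beta,\tilde W}\le n\log(1/\varepsilon)$ and only finitely many penalties lie below any given level. Define the approximation error of the list by

$$
R_n=\Big(i_n-\max_{\mathcal L_n}\big[i_{\beta,\tilde W}-2\,\mathrm{pen}(\beta,\tilde W)\big]\Big)_+ .
$$

### 4.1 Known Attack Strategy

Let $\Theta_n\subset\Theta$ be a $1/n$-net with $O(n^d)$ points.

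**Theorem 5 (Estimation Error Bound).** Assume A1–A3, and let $0<\delta<1$. For every attack and every list, with probability at least $1-\delta$,

$$
c\,\|\hat\theta_n-\theta\|^2\,i_n\le R_n+\log(1/\delta).
\tag{7}
$$

If $W$ is known, take $\mathcal L_n=\Theta_n\times\{W\}$ and $\mathrm{pen}=\log|\Theta_n|$. Then $R_n\le K\log n$ for $n\ge2$, with $K$ independent of $W$.

*Proof.* Fix an entry $(\beta,\tilde W)$, and let $\kappa,\alpha$ be as in Theorem 2. For fixed $S$, the functions $g=e^{i_n}$ and $\tilde g=e^{i_{\beta,\tilde W}}$ have the form required there, with integrals at most one. Since $g$ is the true conditional density of $u$,

$$
\mathbb E\big[\exp\{\alpha i_{\beta,\tilde W}-(1-\alpha)i_n\}\mid S\big]=\int(g\tilde g)^\alpha d\nu\le1 .
$$

By Markov's inequality and a union bound, with probability at least $1-\delta$, every entry satisfies

$$
\alpha i_{\beta,\tilde W}-(1-\alpha)i_n\le\mathrm{pen}(\beta,\tilde W)+\log(1/\delta).
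$$

The maximizer also satisfies $i_{\beta,\tilde W}\ge i_n-R_n+2\,\mathrm{pen}(\beta,\tilde W)$. Substitute this, and use $1/2\le\alpha\le1$ and $2\alpha-1=\kappa$. This gives (7).

For the last statement, $\log P_\beta(x_1,\dots,x_n\mid u)$ is $Kn$-Lipschitz in $\beta$. Replacing $\theta$ by its nearest point in $\Theta_n$ therefore changes both $P_{\theta,W}(S\mid u)$ and $P_{\theta,W}(S)$ by bounded factors. Hence $R_n\le K+2\log|\Theta_n|$. ∎

### 4.2 Unknown Attack Strategy

A *finite-state attack of size $N$* has $N$ states and an initial distribution. After reading $x_k$, it draws a new state and a binary word of length at most $N$, possibly empty. Their joint law depends only on $x_k$ and the current state. The record is the concatenation of the words, with no separators.

Let $\mathcal W_{N,n}$ be the finite set of machines of size $N$ whose probabilities are multiples of $1/n$. Use the list of all pairs in $\Theta_n\times\mathcal W_{N,n}$, $N\ge1$, with

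$$
\mathrm{pen}=N\log2+\log|\mathcal W_{N,n}|+\log|\Theta_n|.
\tag{8}
$$

**Theorem 6.** Assume A1–A3. For every finite-state attack, with unknown size and unknown probabilities, there is a constant $K$ such that Algorithm 2 with (8) satisfies

$$
\|\hat\theta_n-\theta\|^2\,i_n\le K\log n\quad\text{for all large }n,\quad\text{a.s.}
$$

*Proof.* Round each probability of the true machine up or down to a multiple of $1/n$, keeping each distribution normalized. Zero entries stay zero, and every positive entry changes by a factor $1+O(1/n)$.

A path of the machine involves $n+1$ such entries. So, for large $n$, the rounded kernel is within a bounded factor of $W(S\mid x)$, above and below, uniformly in $S$ and $x$. Round $\theta$ as in the preceding proof. The resulting entry has penalty $O(\log n)$, so $R_n=O(\log n)$.

Now apply (7) with $\delta=n^{-2}$ and the Borel–Cantelli lemma. ∎

A *memoryless edit attack* independently replaces each bit $b\in\{0,1\}$ by a random word of bounded length, whose law depends only on $b$. Let $l_b$ be the mean length of that word, and let $e_b$ be its mean number of ones.

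**Theorem 7 (Deletions and Insertions).** Assume A1–A3. For every memoryless edit attack with $e_1l_0\ne e_0l_1$, we have $\liminf i_n/n>0$ a.s. Consequently, Algorithm 2 with (8) satisfies

$$
\|\hat\theta_n-\theta\|^2=O\!\left(\frac{\log n}{n}\right)\quad\text{a.s.}
$$

*Proof.* See Appendix B. ∎

## 5 Examples

Assumptions A1–A3 are in force in both examples.

**Example 1 (Bursts at $p+q=1$).** Let $s_k=x_k\oplus z_k$, where $z$ is a stationary ergodic binary process independent of $(u,w)$. The product of an i.i.d. process and an ergodic process is ergodic, so this attack is stationary ergodic. For every nonempty finite set $A$,

$$
\mathbb E\Big[\prod_{k\in A}(-1)^{s_k}\,\Big|\,u\Big]=\mathbb E\Big[\prod_{k\in A}(-1)^{z_k}\Big]\prod_{k\in A}(1-2\Phi(\ell_k)).
$$

The last product is a nonconstant entire function of finitely many inputs. By A3, it is not almost surely constant. Hence $S$ is independent of $u$ if and only if all the parities of $z$ are unbiased, that is, if and only if the $z_k$ are independent fair bits.

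Theorem 4 applies to every other choice of $z$. For instance, take a stationary symmetric Markov chain with switching probability in $(0,1)\setminus\{1/2\}$. Each bit is then flipped with probability $p=q=1/2$, yet the squared error is $O(\log\log n/n)$.

**Example 2 (Unmarked deletions).** Delete each bit independently with probability $p_{\rm del}<1$, and flip the survivors independently with probabilities $p,q$ as in [1]. Then

$$
e_1l_0-e_0l_1=(1-p_{\rm del})^2(1-p-q).
$$

If $p+q\ne1$, Theorem 7 gives squared error $O(\log n/n)$. The center needs to know neither $(p_{\rm del},p,q)$ nor which regressor belongs to which received bit.

## 6 Concluding Remarks

Under A1–A3, an input-blind attacker defeats identifiability only by making the record independent of the input. For independent flips this is the condition $p+q=1$. For attacks with memory, the flip probabilities alone do not decide the matter.

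The constant $c$ comes from a compactness argument, and its dependence on $d$ is not quantified. No claim of computational efficiency is made for either estimator. Recursive implementations, non-Gaussian noise and inputs generated by feedback remain open.

## Appendix A. Proofs of Lemma 3 and Theorem 2

**Lemma 8.** Let $\ell_1,\dots,\ell_N$ be nonconstant real affine functions of one variable, with $\ell_i\ne\pm\ell_j$ for $i\ne j$. Put $\Phi_A=\prod_{i\in A}\Phi(\ell_i)$. The functions $e^Q\Phi_A$, where $A\subseteq\{1,\dots,N\}$ and $Q$ is a real polynomial with $Q(0)=0$, are linearly independent over the rational functions.

*Proof.* We have $(\Phi(\ell_i))'=c_ie^{Q_i}$, where $c_i\ne0$ and $Q_i=(\ell_i(0)^2-\ell_i^2)/2$. The $Q_i$ are distinct polynomials of degree two.

Suppose there is a nontrivial relation $\sum R_{A,Q}e^Q\Phi_A=0$ with rational coefficients. Call $|A|$ the degree of a term. Choose a relation whose top degree $s$ is smallest and, subject to that, which has the fewest terms of degree $s$. After dividing by a factor $Re^Q$, we may assume that one top term is exactly $\Phi_{A_0}$.

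Differentiation gives a relation with fewer terms of degree $s$ and none of higher degree. By minimality, all its coefficients vanish. In particular, every top term of the original relation satisfies $R'+Q'R=0$. Since $R'/R$ tends to zero at infinity, this forces $Q=0$ and $R$ constant.

If $s=0$, the relation now reads $1=0$. If $s\ge1$, choose $i\in A_0$. The coefficient of $e^{Q_i}\Phi_{A_0\setminus\{i\}}$ in the differentiated relation gives

$$
R'+Q_i'R=-c_i
$$

for some rational $R$. A pole of $R$ would give the left side a pole. A nonzero polynomial $R$ would give it positive degree. Finally, $R=0$ is excluded by $c_i\neq0$. This is a contradiction. ∎

Return to the window of Section 2.2. For fixed $\rho$, write $\ell_k$ and $\tilde\ell_k$ for the affine functions of $v$ associated with $\theta$ and $\beta$.

**Lemma 9.** For each $k\in T$, let $G_k$ be one of the following:

- $\Phi(\tilde\ell_k)$, provided that $\tilde\ell_k\ne\pm\ell_k$;
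- $\eta_kf(\ell_k)$, where $\eta_k$ is a nonzero affine function of $v$.

Then the $3^{|T|}$ products $\prod_{k\in T}h_k$, with $h_k\in\{1,\Phi(\ell_k),G_k\}$, are linearly independent in $L^1(\nu)$.

*Proof.* Let $b_k=-\nabla_v\ell_k$, with coordinates indexed by $-d+1,\dots,d-1$. By A1, its last nonzero coordinate is $k$ when $k\le d-1$. Its first nonzero coordinate is $k-d+1$ when $k\ge0$. If $k<0$ and $j\ge d$, then $b_k$ and $b_j$ have disjoint supports.

These facts hold for every parameter in $\Theta$. So all the functions $\ell_k,\tilde\ell_k$ are nonconstant, and any two with different time indices have nonparallel gradients.

Next, the matrices $b_kb_k^T$ are linearly independent. In a vanishing linear combination, the entry $(k-d+1,k)$ forces the coefficient of each $k\in T_0$ to be zero. The remaining vectors form two triangular families with disjoint supports. They are linearly independent, and hence so are their outer squares.

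We can therefore choose a line $v=v^{(0)}+tv^{(1)}$ with three properties:

- The $\ell_k$, together with those $\tilde\ell_k$ that occur, remain nonconstant and distinct up to sign.
- No $\eta_k$ vanishes identically on the line.
- The sums $\sum_{k\in B}(b_k^Tv^{(1)})^2$ are distinct for distinct $B\subseteq T$.

Indeed, it suffices to avoid the zeros of finitely many nonzero polynomials in $(v^{(0)},v^{(1)})$.

On this line, each product is a nonzero polynomial times some $e^Q\Phi_A$. The set $A$ records its factors of type $\Phi$. The quadratic coefficient of $Q$ records its factors of type $\eta_kf(\ell_k)$. Different products thus give different pairs $(A,Q)$, and Lemma 8 shows that they are independent as functions.

Finally, a linear combination that vanishes $\nu$-a.e. vanishes on $(\operatorname{supp}\nu)^{2d-1}$, by continuity. It is entire, and $\operatorname{supp}\nu$ has an accumulation point. Applying the identity theorem one variable at a time shows that it vanishes everywhere. ∎

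*Proof of Lemma 3.* Independence of the $\Phi_A$ is contained in Lemma 9.

Give affine functions the Euclidean norm of their coefficients, and put $\delta_k=\min_\pm\|\ell_k\pm\tilde\ell_k\|$. Since $\Phi(-z)=1-\Phi(z)$, changing the sign of $\tilde\ell_k$ does not change $V(\beta,\rho)$. Choose the signs so that

$$
\tilde\ell_k=\ell_k+\delta_k\eta_k,\qquad\|\eta_k\|=1,
$$

where $\eta_k$ is arbitrary if $\delta_k=0$. Define

$$
G_k=\eta_k\int_0^1f(\ell_k+t\delta_k\eta_k)\,dt,
\qquad\text{so that}\qquad
\Phi(\tilde\ell_k)=\Phi(\ell_k)+\delta_kG_k .
$$

If $\delta_k=0$, then $G_k=\eta_kf(\ell_k)$. If $\delta_k>0$, the triple $\{1,\Phi(\ell_k),G_k\}$ is an invertible linear transform of $\{1,\Phi(\ell_k),\Phi(\tilde\ell_k)\}$. By Lemma 9, the products formed from these triples are always linearly independent.

The possible choices of $\theta,\beta,\rho$, the signs and the $\eta_k$ form a compact set. The products depend continuously on these choices in $L^1(\nu)$. Hence there is a single constant $K$ such that every coefficient of a linear combination of the products is at most $K$ times the $L^1$ norm of that combination.

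Now write

$$
h=\sum_Ac_A\Phi_A,\qquad\tilde h=\sum_A\tilde c_A\prod_{k\in A}\big(\Phi(\ell_k)+\delta_kG_k\big).
$$

In $h-\tilde h$, the coefficient of $\Phi_A$ is $c_A-\tilde c_A$. For $k\in A$, the coefficient of $G_k\Phi_{A\setminus\{k\}}$ is $-\delta_k\tilde c_A$. Since the $\delta_k$ are bounded,

$$
\delta_k|c_A|\le\delta_k|c_A-\tilde c_A|+\delta_k|\tilde c_A|\le K\|h-\tilde h\|_{L^1}\qquad(k\in A).
$$

For $k\in T_0$ the regressor lies inside the window, so

$$
\delta_k=\min\Big\{\|\theta-\beta\|,\ \sqrt{4C^2+\|\theta+\beta\|^2}\Big\}.
$$

By A1, the second entry is bounded away from zero and the first is bounded above. Thus $\delta_k\ge\|\theta-\beta\|/K$. Summing over the sets $A$ that meet $T_0$ proves (4). ∎

*Proof of Theorem 2.* If $\theta=\beta$, then (3) is the Cauchy–Schwarz inequality. If either integral on its right side vanishes, it is trivial. So assume $\theta\ne\beta$, and normalize both integrals to one.

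First suppose that $a$ and $\tilde a$ depend on finitely many bits, which we may take to be $x_1,\dots,x_n$. Then

$$
g(u)=\sum_xa(x)\prod_{k=1}^nP_\theta(x_k\mid u)
\tag{9}
$$

is positive and depends only on $u_{2-d},\dots,u_n$. The same holds for $\tilde g$. We work with the inputs indexed by $[-3d,n+2d]$, and $j$ ranges over $[2-d,n]$.

*Step 1: a local comparison.* Let $g_i$ be obtained from $g$ by integrating out $u_{>i}$. Put

$$
\gamma_j=\frac{g_j}{g_{j-1}},\qquad\chi_j=\int(\gamma_j-1)^2\,\nu(du_j).
$$

Then $\gamma_j$ is the conditional density of $u_j$ under $\mu=g\nu$, and $g=\prod_j\gamma_j$. Each input enters at most $d$ factors in (9), and each factor lies in $[\varepsilon,1]$. Hence $g_i/g_{i-1}\ge\varepsilon^d$ for every $i$.

Consider the block $B_j=[j-d+1,j+2d-2]$, of length $m$. It consists of the window centered at $j$ and the right half of its ring. Under $\mu$, its conditional density given $u_{\le j-d}$ is

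$$
h_j=g_{j+2d-2}/g_{j-d}.
$$

Define $\tilde h_j$ in the same way from $\tilde\mu=\tilde g\nu$, and put $\Delta_j=\int|h_j-\tilde h_j|\,\nu(du_{B_j})$.

In (9), the factors with $k\notin j+T$ do not involve the window. Those with $k\in j+T$ involve only the window and its ring $\rho$. Therefore, as functions of the window, $h_j\in V(\theta,\rho)$ and $\tilde h_j\in V(\beta,\rho)$.

Let $A_j$ be the integral of $|h_j|_*$ over the right half of the ring. Integrating (4) gives

$$
\Delta_j\ge c_0\|\theta-\beta\|A_j .
$$

Changing $u_j$ changes $h_j$ by at most $|h_j|_*$. Integrating over the later inputs and over the new value of $u_j$ gives $|g_j-g_{j-1}|\le A_jg_{j-d}$. Also $g_{j-1}\ge\varepsilon^{d(d-1)}g_{j-d}$, so $|\gamma_j-1|\le\varepsilon^{-d(d-1)}A_j$. With $c_1=c_0^2\varepsilon^{2d(d-1)}$, we obtain, for all input values,

$$
\Delta_j^2\ge c_1\|\theta-\beta\|^2\chi_j .
\tag{10}
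$$

*Step 2: an entropy inequality.* Let $\lambda$ be any probability law whose density with respect to $\nu$ is bounded above and away from zero. Put

$$
\mathcal D=D(\lambda\|\mu)+D(\lambda\|\tilde\mu).
$$

For $j$ in one residue class modulo $m$, the blocks $B_j$ are disjoint. Apply the chain rule to both divergences along these blocks. By Pinsker's inequality and the triangle inequality, the two conditional divergences on $B_j$ sum to at least $\Delta_j^2/4$. Averaging over the $m$ classes and using (10) gives

$$
\mathcal D\ge\frac1{4m}\sum_j\mathbb E_\lambda\Delta_j^2\ge\frac{c_1\|\theta-\beta\|^2}{4m}\sum_j\mathbb E_\lambda\chi_j .
\tag{11}
$$

The function $\prod_j\gamma_j^2/(1+\chi_j)$ is a probability density, since each factor integrates to one in $u_j$. The relative entropy of $\lambda$ with respect to this density is nonnegative, so

$$
2\,\mathbb E_\lambda\log g\le D(\lambda\|\nu)+\sum_j\mathbb E_\lambda\chi_j .
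$$

Substitute $\mathbb E_\lambda\log g=D(\lambda\|\nu)-D(\lambda\|\mu)$ and use (11):

$$
D(\lambda\|\nu)\le2D(\lambda\|\mu)+\sum_j\mathbb E_\lambda\chi_j\le\Big(2+\frac{4m}{c_1\|\theta-\beta\|^2}\Big)\mathcal D .
$$

Set $c=\big(4(\operatorname{diam}\Theta)^2+8m/c_1\big)^{-1}$. Then $\kappa\le1/4$ and

$$
\kappa D(\lambda\|\nu)\le\mathcal D/2 .
\tag{12}
$$

*Step 3: duality.* Let $Z=\int(g\tilde g)^\alpha d\nu$, and choose $\lambda=Z^{-1}(g\tilde g)^\alpha\nu$. By (12) and $\alpha\ge1/2$,

$$
\log Z=\alpha\,\mathbb E_\lambda\log(g\tilde g)-D(\lambda\|\nu)=\kappa D(\lambda\|\nu)-\alpha\mathcal D\le0 .
$$

This proves (3) for functions of finitely many bits, with $c$ independent of $n$.

For general $a$ and $\tilde a$, replace them by their conditional expectations given $x_{-n},\dots,x_n$, under $\theta$ and $\beta$ respectively. The resulting functions of $u$ keep their integrals. By martingale convergence, they tend to $g$ and $\tilde g$ in $L^1(\nu)$. Pass to an almost surely convergent subsequence and apply Fatou's lemma. ∎

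## Appendix B. Proof of Theorem 7

Let $o_k$ be the word that replaces $x_k$, and let $N$ bound its length. Put

$$
\pi=P(x_k=1),\qquad\bar l=\pi l_1+(1-\pi)l_0,\qquad\omega=\frac{\pi e_1+(1-\pi)e_0}{\bar l}.
$$

The hypothesis implies $\bar l>0$. Let $\zeta_k$ be the number of ones in $o_k$ minus $\omega|o_k|$. It has mean zero, so $\mathbb E[\zeta_k\mid x_k]=\sigma(x_k-\pi)$ for a constant $\sigma$. If $\sigma=0$, then $e_b=\omega l_b$ for both values of $b$, contrary to the hypothesis. Thus $\sigma\ne0$.

The words are i.i.d. along each residue class of $k$ modulo $d$, and so are the $\ell_k$. Hoeffding's bounds therefore apply to the sums below, with constants depending on $d$.

*Step 1: approximate alignment.* Take $L=t^3$ for a large integer $t$, and let $S^{(L)}=o_1\cdots o_L$. Put

$$
\Lambda_k=\sum_{i=1}^k|o_i|,\qquad Y_k=\sum_{i=1}^k\zeta_i .
$$

Let $\hat Y_k$ be the sum of $(\text{symbol}-\omega)$ over the first $\lfloor\bar lk\rfloor$ symbols of $S^{(L)}$, or over all its symbols if there are fewer. Unlike $Y_k$, this is a function of $S^{(L)}$.

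With probability at least $1-L^{-2}$, for all $0\le j,k\le L$,

$$
|\Lambda_k-\bar lk|\le K\sqrt{L\log L},\qquad|Y_k-Y_j|\le K\sqrt{|k-j|\log L}.
$$

Given $k$, let $j\le L$ be the largest index with $\Lambda_j\le\bar lk$. Then $|\hat Y_k-Y_j|\le N$. On the event above, $|j-k|\le K\sqrt{L\log L}$, so $|\hat Y_k-Y_k|\le KL^{1/4}\log L$. Off that event, the difference is $O(L)$. Hence, uniformly in $k$,

$$
\|\hat Y_k-Y_k\|_{L^2}=O(L^{1/4}\log L)=o(t).
\tag{13}
$$

*Step 2: information in one block.* Split $[1,L]$ into $t$ intervals $J$ of length $t^2$. Let $Y_J$ and $\hat Y_J$ be the increments of $Y$ and $\hat Y$ over $J$. Put

$$
U_J=\sum_{k:\,[k-d+1,k]\subseteq J}(\Phi(\ell_k)-\pi).
$$

This is a centered function of $u_J$. It satisfies $\mathbb EU_J^2=O(t^2)$ and $\mathbb Ee^{zU_J}\le e^{Kt^2z^2}$ for all real $z$.

We also have $\mathbb EU_J^2\ge t^2/K$. To see this, choose $t^2/d-O(1)$ indices $j$, spaced $d$ apart, whose windows lie in $J$. Conditionally on all other inputs, $U_J$ is a constant plus the independent terms $\sum_{k=j}^{j+d-1}\Phi(\ell_k)$. These terms have the same expected conditional variance. If it were zero, analyticity and A3 would give $\sum_{k\in T_0}\theta_{k+1}f(\ell_k)\equiv0$, contradicting Lemma 9.

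Now $\mathbb E[Y_J\mid u]=\sigma U_J+O(1)$ and $\mathbb EY_J^2=O(t^2)$. Together with (13), this gives, for large $t$,

$$
|\mathbb E\,U_J\hat Y_J|\ge t^2/K,\qquad\mathbb E\hat Y_J^2\le Kt^2 .
$$

Under the product of the laws of $u_J$ and $S^{(L)}$, the exponential of $zU_J\hat Y_J-Kt^2z^2\hat Y_J^2$ has mean at most one. The variational inequality for relative entropy yields

$$
I(u_J;S^{(L)})\ge z\,\mathbb E\,U_J\hat Y_J-Kt^2z^2\,\mathbb E\hat Y_J^2 .
$$

Take $z$ to be a small constant multiple of $t^{-2}$, with the appropriate sign. Then $I(u_J;S^{(L)})\ge c_2>0$, uniformly in $J$ and large $t$. The blocks $u_J$ are independent, so

$$
I_L:=I(u;S^{(L)})\ge\sum_JI(u_J;S^{(L)})\ge c_2L^{1/3}.
$$

Fix $L\ge d$ so large that $I_L>2\log(NL+1)$.

*Step 3: unknown block boundaries.* Divide $[1,n]$ into $B=\lfloor n/(L+d-1)\rfloor$ periods and a remainder. Each period consists of $L$ active times followed by $d-1$ guard times. The active blocks, together with the inputs in their regressors, are i.i.d. Let $\iota$ be the information density between the inputs and the output string of one active block. It is bounded on possible outputs and has mean $I_L$.

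A *parsing* of $S$ specifies the lengths of the outputs of the $B$ active blocks and the $B$ guards, each in $\{0,\dots,NL\}$. For each parsing, multiply the values $e^{\iota}$ obtained by pairing each active block's inputs with its assigned substring. Use zero if the parsing does not fit in $S$ or assigns an impossible output. Let $\mathcal E(u,S)$ be the average of these products over all $(NL+1)^{2B}$ parsings.

For fixed $S$, independence of the input blocks gives $\int\mathcal E(u,S)\,d\nu\le1$. The conditional density of $u$ given $S$ is $e^{i_n}$, so $\mathbb E[\mathcal Ee^{-i_n}]\le1$. By Markov's inequality and the Borel–Cantelli lemma, almost surely

$$
i_n\ge\log\mathcal E-2\log n\quad\text{for all large }n .
$$

Keep only the true parsing in $\mathcal E$, and apply the strong law of large numbers. This gives

$$
\liminf_{n\to\infty}\frac{i_n}{n}\ge\frac{I_L-2\log(NL+1)}{L+d-1}>0\quad\text{a.s.}
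$$

A memoryless edit attack is a finite-state attack, so Theorem 6 completes the proof. ∎
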